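\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PSD}{\mathcal{S}_+}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fm}{\mathfrak{m}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Semidefinite Lifts That Cannot Be Made Symmetric}
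\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask whether a convex body that has a semidefinite lift also has one that
respects its symmetries, if no limit is placed on the size of the lift. The
answer is no. For every infinite compact Lie group $G$ we construct a
$G$-invariant convex body that is a projection of a spectrahedron but has no
$G$-symmetric semidefinite lift of any size. For finite groups symmetric lifts
always exist, and we show that no function of the psd rank bounds their size.
The construction also gives a compact nonsingular real algebraic set whose
convex hull has a semidefinite lift but no rational lift. Thus sums of squares
relaxations, even with a common denominator, can miss a semidefinite
description that exists.
\end{abstract}

\maketitle

\section{Introduction}

The useful semidefinite descriptions of convex sets tend to share the
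symmetries of those sets. For instance, the unit ball of the nuclear norm is
the projection onto the block $Y$ of
$$\left\{ \begin{pmatrix} X & Y\\ Y^T & Z\end{pmatrix}\succeq 0 \ :\
\tr X+\tr Z=2\right\},$$
and its symmetry $Y\mapsto UYV^T$, for orthogonal $U$ and $V$, comes from
conjugation by $\diag(U,V)$. A description of a convex set as a linear image of
an affine slice of the cone $\PSD^k$ of $k\times k$ positive semidefinite
matrices is a \emph{psd lift} of size $k$. The lift is \emph{symmetric} if the
symmetries of the set come from symmetries of the slice and the cone.

Gouveia, Parrilo and Thomas \cite{GPT}, extending work of Yannakakis
\cite{Yannakakis}, characterized lifts by factorizations of the slack operator.
They also characterized two structured classes: the symmetric lifts, for any
compact group, and the \emph{rational lifts} of convex hulls of algebraic sets,
which come from sums of squares with a common denominator. Structured lifts are
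the ones that can be searched for with representation theory and with sums of
squares hierarchies. One would therefore like to know whether such a search can
miss anything.

\begin{enumerate}
\item \emph{If a convex body is invariant under a compact group and has a psd
lift, does it have a symmetric psd lift?}
\item \emph{If the convex hull of a compact real algebraic set has a psd lift,
does it have a rational lift?}
\end{enumerate}

We answer both questions in the negative. The examples come from a nonnegative
trigonometric polynomial in four variables. It vanishes on a closed curve and
at one further point, which is an isolated real point of the Zariski closure of
the curve. Near each point of the torus its nonnegativity has a certificate by
squares. A general lift may cut the torus into pieces and use a different
certificate on each. A symmetric or rational lift is analytic, and must use at
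the isolated point the certificate dictated by the curve, which is indefinite
there. Cutting the torus destroys its symmetry, so the main task is to find an
\emph{invariant} body that the piecewise relaxation describes \emph{exactly}.

In Section~\ref{sec:sym} we state the main result (Theorem~\ref{thm:main}). It
implies that Question (1) has a positive answer for a compact Lie group if and
only if the group is finite (Corollary~\ref{cor:dichotomy}). It also gives one
fixed body of finite psd rank for which respecting a rotation of prime order
$N$ requires size $\Omega(\log N)$. Section~\ref{sec:lifts} develops a method
for building invariant bodies with psd lifts whose supporting hyperplanes touch
an orbit along degenerate, positive-dimensional sets
(Theorem~\ref{thm:body}). Section~\ref{sec:function} constructs the
trigonometric polynomial. In Section~\ref{sec:applications} we combine the two
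to prove Theorem~\ref{thm:main} and to answer Question (2)
(Theorem~\ref{thm:rational}).

Symmetry has long been known to affect the \emph{size} of lifts. For polyhedral
lifts this was shown by Kaibel, Pashkovich and Theis \cite{KPT}; see also
\cite[Proposition~3.5]{GPT}. For psd lifts, Fawzi, Saunderson and Parrilo
related symmetric lifts to sums of squares and found an exponential gap for the
parity polytope \cite{FSP1}. These results concern finite groups, where the gap
is always finite. For continuous groups the evidence pointed toward a positive
answer. Bettiol, Kummer and Mendes \cite{BKM} proved that every invariant
spectrahedron is defined by an equivariant linear matrix inequality, so symmetry
can always be kept when there is no projection. To our knowledge, the bodies
below are the first that have a psd lift and no symmetric one.

As for Question (2), sums of squares relaxations without denominators are known
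to fail at non-exposed faces \cite{NPS} and at certain singular points
\cite{GN}. Scheiderer proved that they are exact for compact nonsingular curves
\cite{Sch1}, and that every psd lift comes from sums of squares on some
auxiliary variety mapping onto the given set \cite{Sch2}.
Theorem~\ref{thm:rational} shows that rational functions on the set itself
cannot replace that auxiliary variety. Our proofs borrow three ideas. Building a
lift from small pieces is due to Helton and Nie \cite{HN}. Obstructions based on
the generic analyticity of a lift go back to \cite{Sch2}. Nonnegative
polynomials that are sums of squares of power series at a point, but not of
rational functions regular there, were first found by Benoist \cite{Benoist},
and our function is a new example of that kind.

\section{Symmetric lifts of convex bodies}\label{sec:sym}

A \emph{convex body} is a compact convex subset of a finite-dimensional real
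vector space with the origin in its interior. A \emph{psd lift of size $k$} of
$C$ is a representation $C=\pi(\PSD^k\cap L)$, with $L$ an affine space of
symmetric matrices and $\pi$ linear. The least such $k$ is the \emph{psd rank}
of $C$. Having a psd lift is preserved by finite intersections, by affine images
and preimages, and by polarity of convex bodies. We need the following half of
the factorization theorem.

\begin{lemma}[{\cite[proofs of Theorem~2.4 and Corollary~2.6]{GPT}}]
\label{lem:fact}
If $C=\pi(\PSD^k\cap L)$ is a convex body and $\ell$ is an affine function that
is nonnegative on $C$, then there is $B\in\PSD^k$ with
$\ell(\pi X)=\langle X,B\rangle$ for all $X\in\PSD^k\cap L$.
\end{lemma}

\begin{definition}[{\cite[Definition~2.10]{GPT}}]
Let a group $G$ act linearly, preserving $C$. A psd lift $C=\pi(\PSD^k\cap L)$
is \emph{$G$-symmetric} if there is a homomorphism $g\mapsto\Phi_g$ from $G$ to
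the linear automorphisms of $\PSD^k$ such that $\Phi_g$ preserves
$\PSD^k\cap L$, and $\pi(\Phi_gX)=g\,\pi(X)$ whenever $X\in\PSD^k\cap L$ and
$\pi(X)$ is an extreme point of $C$.
\end{definition}

The homomorphism is not required to be continuous. Recall that the linear
automorphisms of $\PSD^k$ are the maps $X\mapsto UXU^T$ with $U$ invertible, and
that every infinite compact Lie group contains a circle.

\begin{theorem}\label{thm:main}
Let $G$ be a compact Lie group and $H\subseteq G$ a circle subgroup. There are a
finite-dimensional representation of $G$, a $G$-invariant convex body $C$ in it,
and $\kappa>0$ such that:
\begin{enumerate}
\item $C$ has a psd lift;
\item for each odd prime $N$, every psd lift of $C$ that is symmetric for the
subgroup of order $N$ in $H$ has size at least $\kappa\log N$.
\end{enumerate}
In particular, $C$ has no $H$-symmetric and no $G$-symmetric psd lift.
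\end{theorem}

\begin{corollary}\label{cor:dichotomy}
Let $G$ be a compact Lie group. Every $G$-invariant convex body with a psd lift
has a $G$-symmetric psd lift if and only if $G$ is finite.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} covers infinite groups. Let $G$ be finite and
$C=\pi(\PSD^k\cap L)$. Take the psd block diagonal matrices with blocks
$X_g\in L$, $g\in G$, for which $g\,\pi(X_g)$ does not depend on $g$, and map
each to this common value. This is a lift of $C$ of size $k|G|$, and $G$ acts on
it by permuting the blocks.
\end{proof}

\begin{remark}
The body in Theorem~\ref{thm:main} is not the image of any $G$-invariant
spectrahedron under an equivariant linear map. Indeed, by \cite{BKM} such a
spectrahedron equals $\{v: M(v)\succeq0\}$ for an equivariant affine map $M$.
Since $C$ is bounded, the image of $v$ depends only on $M(v)$. The matrices
$\diag(1,M(v))$ would then give a symmetric lift.
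\end{remark}

Our first step shows that a small lift respecting one rotation of large prime
order contains a lift on which a whole circle acts. A logarithmic threshold of
this kind also occurs for regular polygons \cite{FSP2}.

\begin{lemma}\label{lem:rect}
Let $H=\{h(\tau):\tau\in\RR/2\pi\ZZ\}$ act continuously and linearly on $V$,
preserving a convex body $C$. There is $\kappa>0$ with the following property.
Suppose $C=\pi(\PSD^k\cap L)$ is symmetric for the subgroup of odd prime order
$N$, and $k<\kappa\log N$. Then there are an affine space $L'\subseteq L$ with
$C=\pi(\PSD^k\cap L')$, an integer $l\ge1$, and a continuous homomorphism
$U:\RR/2\pi\ZZ\to \mathrm{GL}_k(\RR)$ such that
$$U(\tau)XU(\tau)^T\in L',\qquad \pi\big(U(\tau)XU(\tau)^T\big)=h(l\tau)\pi(X)
\qquad\text{for all } X\in L'.$$
\end{lemma}

\begin{proof}
Let $h_0$ generate the subgroup. By averaging, $\Phi_{h_0}$ fixes a positive
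definite matrix, which we may take to be the identity after a change of basis.
Then $\Phi_{h_0}(X)=U_0XU_0^T$ with $U_0$ orthogonal and $U_0^N=\pm I$. As $N$
is odd, we may choose the sign of $U_0$ so that $U_0^N=I$. Then $U_0$ lies in a
maximal torus $\mathbb T$ of $\mathrm{SO}(k)$.

Let $L'$ be the affine hull of $\{X\in\PSD^k\cap L:\pi X\in\ext(C)\}$. Then
$C=\pi(\PSD^k\cap L')$. Let $E$ be the linear span of the triples $(1,X,\pi X)$
with $X\in L'$, and let $\mathcal G$ be the stabilizer of $E$ in the torus
$\mathbb T\times H$. It contains $(U_0,h_0)$.

The weights of $\mathbb T\times H$ on the space of all triples are integer
vectors of length at most some $D\geq2$ that depends only on $V$. In a basis of
weight vectors, take the reduced row echelon basis of $E\otimes\CC$. By
uniqueness of that basis, an element of the torus preserves $E$ exactly when
each row is an eigenvector for it. So $\mathcal G$ is the common kernel of some
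differences of weights. Its number of components is the index of the lattice
generated by these differences in its saturation. This index divides a nonzero
minor of their matrix, so by Hadamard's inequality it is at most
$(2D)^{k/2+1}\le(2D)^{2k}$.

Put $\kappa=1/(2\log 2D)$. Then $\mathcal G$ has fewer than $N$ components, so
the element $(U_0,h_0)$ of prime order $N$ lies in the identity component. That
component is thus a torus with nontrivial projection to $H$. It contains a
circle $\tau\mapsto(U(\tau),h(l\tau))$ with $l\ge1$, and the invariance of $E$
under this circle is the assertion.
\end{proof}

\section{Lifts of convex hulls of orbits}\label{sec:lifts}

In this section $\Gamma$ is a compact Lie group, realized as a group of
orthogonal matrices, with identity $e$ and Lie algebra $\fg$. We use the
Frobenius inner product on matrices. Let $\cR$ be the ring of functions on
$\Gamma$ that are polynomials in the matrix entries, and $\cR_d$ the space of
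those of degree at most $d$. Each $\cR_d$ is finite-dimensional and stable under
translations and inversion. Let $\fm\subset\cR$ be the ideal of $e$. Since
$\Gamma$ is a nonsingular real algebraic set, $\fm^j$ consists of the functions
vanishing to order $j$ at $e$, and $\fm^j/\fm^{j+1}$ is the space of forms of
degree $j$ on $\fg$. A \emph{nondegenerate zero} is a zero that is a critical
point with positive definite Hessian.

\subsection{Local certificates}

\begin{definition}
A \emph{certificate of level $n$} for $F\in\cR$ at $z\in\Gamma$ is an identity
$F=w^TQw$ on $\Gamma$, where the vector $w$ and the symmetric matrix $Q$ have
size at most $n$ and entries in $\cR_n$, the operator norm of $Q$ is at most $n$
on $\Gamma$, and $Q(z)\succeq\frac1nI$. We write $\cC_n$ for the set of
functions that have a certificate of level $n$ at every point.
\end{definition}

Translations and multiplication by nonnegative constants preserve the level, and
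adding two functions at most doubles it. A certificate of level $n$ at $z$ is
one of level $2n$ on a ball around $z$ whose radius depends only on $n$, since
$Q$ ranges over a bounded set in a finite-dimensional space.

\begin{lemma}\label{lem:cone}
For each $n$ there is a cone of nonnegative functions on $\Gamma$ that contains
$\cC_n$ and is a linear image of some $\PSD^k$.
\end{lemma}

\begin{proof}
Let $\xi=(\xi_\alpha)$ be a basis of $\cR_n$, viewed as a map from $\Gamma$ to a
Euclidean space. For $Q=\sum\xi_\alpha Q_\alpha$ with constant matrices
$Q_\alpha$, put $Q[v]=\sum v_\alpha Q_\alpha$. In a certificate of level $n$ the
$Q_\alpha$ are bounded in terms of $n$. So we can cover $\xi(\Gamma)$ by
finitely many simplices $\Delta_j\ni\xi(z_j)$, so small that $Q[v]\succeq0$ for
all $v\in\Delta_j$ and all certificates of level $n$ at $z_j$.

Partition $\Gamma$ into sets $\Gamma_j$ with $\xi(\Gamma_j)\subseteq\Delta_j$.
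For a vertex $v$ of $\Delta_j$, let $\lambda_{j,v}(z)$ be the corresponding
barycentric coordinate of $\xi(z)$ if $z\in\Gamma_j$, and $0$ otherwise. If
$F\in\cC_n$ has the certificate $w_j^TQ_jw_j$ at $z_j$, then
$$F=\sum_{j,v}\lambda_{j,v}\,w_j^TQ_j[v]\,w_j .$$
Thus $F$ is a sum of squares of functions from the finite-dimensional space
$\sum_{j,v}\sqrt{\lambda_{j,v}}\,\cR_n$. These sums of squares form the required
cone.
\end{proof}

We call a sequence in $\cR$ \emph{certified at $z$} if infinitely many of its
terms have certificates at $z$ of one common level.

\begin{lemma}\label{lem:nondeg}
Let $F_n\to F$ in $\cR_d$. Then $(F_n)$ is certified at $z$ in each of the
following cases:
\begin{enumerate}
\item $F(z)>0$;
\item $F_n$ has a critical point $z_n$ with $F_n(z_n)\ge0$, $z_n\to z$, and the
Hessian of $F$ at $z$ is positive definite;
\item all $F_n$ are nonnegative and $z$ is a nondegenerate zero of $F$.
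\end{enumerate}
\end{lemma}

\begin{proof}
In case (1) take $w=1$ and $Q=F_n$. Case (3) follows from (2) by taking local
minimizers. In case (2), the functions $P_n(t)=F_n(z_nt)-F_n(z_n)$ converge in
$\cR_d\cap\fm^2$ to a function $P$ with a nondegenerate zero at $e$. The entries
of $t-e$, collected in a vector $y$, generate $\fm$. So $P=y^TQy$, where $Q$ is
symmetric with entries in $\cR$ and $Q(e)$ is positive definite on $\fg$.

Let $\Pi$ be the orthogonal projection onto $\fg^\perp$. The entries of $\Pi y$
lie in $\fm^2$, so $y^T\Pi y=y^TQ'y$ for a symmetric $Q'$ with entries in $\fm$.
Adding a large multiple of $\Pi-Q'$ to $Q$, we may assume $Q(e)\succ0$. Since
$P_n-P\to0$ in a finite-dimensional subspace of $\fm^2$, we have $P_n=y^TQ_ny$
with $Q_n\to Q$ of bounded degree. Now add the constant $F_n(z_n)\geq 0$ and
translate back.
\end{proof}

Next we treat degenerate zeros. We say that functions \emph{cut out a
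submanifold $S$ cleanly at $z$} if $S$ is their common zero set near $z$ and
$T_zS$ is the common kernel of their differentials at $z$.

\begin{definition}
A zero $z$ of $f\in\cR$ is \emph{standard with spine $S$} if
\begin{equation}\label{eq:standard}
f=\sum_{i\in J_1\cup J_2}c_iw_i^2,\qquad c_i,w_i\in\cR,\quad c_i(z)>0,
\end{equation}
where the $w_i$ with $i\in J_1$ cut out the submanifold $S\ni z$ cleanly at $z$,
and each $w_i$ with $i\in J_2$ has a nondegenerate zero at $z$. A function $h$
\emph{grows along $S$ at $z$} if, for some $c>0$, we have
$h\ge c\,\dist(\cdot,z)^2$ on a neighborhood of $z$ in $S$.
\end{definition}

Growth holds in particular if $h(z)>0$. At a standard zero, the Hessian of $f$
has kernel $T_zS$, and $f$ and all its first derivatives are
$O(\dist(\cdot,z)^3)$ on $S$. The next proof is an algebraic form of the
augmented Lagrangian argument from nonlinear programming.

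\begin{lemma}\label{lem:perturb}
Let $z$ be a standard zero of $f$ with spine $S$. Let $h_n\to h$ in $\cR_d$,
where $h$ grows along $S$ at $z$, and let $0<v_n\to0$. If the functions
$F_n=f+v_nh_n$ are nonnegative, then $(F_n)$ is certified at $z$.
\end{lemma}

\begin{proof}
If $h(z)>0$, add \eqref{eq:standard} to a certificate for $v_nh_n$. Suppose
$h(z)=0$, and let $z_n$ minimize $F_n$ on a small fixed closed ball around $z$.
Then
$$f(z_n)+v_nh_n(z_n)\le v_nh_n(z)=o(v_n).$$
So every limit point of $(z_n)$ lies in $S$ and has $h\le0$. By the growth of
$h$ we get $z_n\to z$, and $z_n$ is a critical point of $F_n$ for large $n$.

Let $w=(w_i)$ be as in \eqref{eq:standard}. Put $\omega_n=w(z_n)$ and
$\tau_n=v_n+|\omega_n|$, so that $\tau_n\to0$. Then
$$F_n=\sum_ic_i(w_i-\omega_{n,i})^2+\tau_nP_n,\qquad
\tau_nP_n:=v_nh_n+\sum_ic_i(2\omega_{n,i}w_i-\omega_{n,i}^2).$$
The point $z_n$ is critical for $P_n$, and $P_n(z_n)\ge0$. Along a subsequence,
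$v_n/\tau_n\to\alpha\ge0$ and $\omega_n/\tau_n\to\lambda$, where
$\alpha+|\lambda|=1$ and $\lambda_i\ge0$ for $i\in J_2$. Hence
$$P_n\to P=\alpha h+2\sum_i\lambda_ic_iw_i,$$
and $z$ is a zero and a critical point of $P$.

We claim that $\alpha$ and the $\lambda_i$ with $i\in J_2$ are not all zero. In
local coordinates $(x',x'')$ with $S=\{x''=0\}$, we have
$(w_i)_{i\in J_1}=E(x)x''$ for a continuous matrix $E$ that is injective at $z$.
So $x''(z_n)/\tau_n$ is bounded, and there is a tangent vector $u$ with
$\lambda_i=dw_i(u)$ for all $i\in J_1$. If the claim failed, we would get
$0=dP(u)=2\sum c_i(z)\lambda_i^2$ with $|\lambda|=1$, which is absurd.

By the claim, $P$ grows along $S$ at $z$, so its Hessian is positive definite on
$T_zS$. The Hessian of $|w|^2$ at $z$ is positive semidefinite with kernel
$T_zS$. Thus $P+M|w|^2$ has positive definite Hessian at $z$ for a large
constant $M$. By Lemma~\ref{lem:nondeg}(2), the sequence $P_n+M|w-\omega_n|^2$
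is certified at $z$. So is
\[F_n=\sum_i(c_i-M\tau_n)(w_i-\omega_{n,i})^2
+\tau_n\big(P_n+M|w-\omega_n|^2\big).\qedhere\]
\end{proof}

\subsection{Invariant bodies}

For $X\in\fg$ let $D_Xf(z)=\frac{d}{ds}f(\exp(-sX)z)|_{s=0}$.

\begin{definition}\label{def:adm}
A nonzero nonnegative $f\in\cR$ is \emph{admissible} if each of its zeros $z$ is
standard, with a spine $S_z$ such that all the functions
$$f(t^{-1}\,\cdot\,)\quad(t\in\Gamma,\ t\ne e)\qquad\text{and}\qquad
D_X^2f\quad(X\in\fg,\ X\neq0)$$
grow along $S_z$ at $z$.
\end{definition}

Fix an admissible $f$ and a space $W=\cR_d$ containing it, with $d\ge1$. The
group acts on $W$ by $(z\varphi)(t)=\varphi(z^{-1}t)$. Put
$\check f(t)=f(t^{-1})$, so that
\begin{equation}\label{eq:kernel}
(z\check f)(t)=f(t^{-1}z).
\end{equation}
For $\mu\in W^*$ and $\varphi\in W$, define $\mu\star\varphi\in W$ by
$(\mu\star\varphi)(z)=\mu(z\varphi)$. Give $W^*$ an invariant norm, and let
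$\cM\subset W^*$ be the convex hull of the point evaluations. Let $\cN$ be the
set of functions in $W$ that have a nondegenerate zero at $e$ and are positive
elsewhere.

\begin{proposition}\label{prop:uniform}
There are a finite set $\Sigma\subset\cN$, a number $\eta>0$ and a level $n$
with the following property. If $\mu(1)=1$, $\dist(\mu,\cM)\le\eta$, and the
functions $\mu\star\varphi$ for $\varphi\in\Sigma\cup\{\check f\}$ are all
nonnegative, then they all lie in $\cC_n$.
\end{proposition}

\begin{proof}
The set $\cN$ is an open cone in $W\cap\fm^2$ and contains
$\sigma_0(t)=\|t-e\|^2$. Choose a basis $(\psi_i)$ of $W\cap\fm^2$ with
$\sigma_0\pm\psi_i\in\cN$, and a dense sequence $\sigma_0,\sigma_1,\dots$ in
$\cN$ that includes these functions.

We first find $\Sigma$, $\eta$ and $n$ for which the conclusion holds for
$\mu\star\check f$. If there are none, then for every $n$ there is $\mu_n$ with
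$\mu_n(1)=1$, $\dist(\mu_n,\cM)\le1/n$ and $\mu_n\star\sigma_j\ge0$ for
$j\le n$, such that $F_n=\mu_n\star\check f$ is nonnegative and has no
certificate of level $n$ at some point $z_n$. By translating $\mu_n$, we may
assume that $\mu_n\star\sigma_0$ attains its minimum $v_n\ge0$ at $e$. Pass to a
subsequence with $z_n\to z$, $\mu_n\to\mu\in\cM$ and $v_n\to v$. We get a
contradiction by showing that $(F_n)$ is certified at $z$.

\smallskip
\emph{Case $v>0$.} Here $\mu$ is not a point evaluation. So
$F=\mu\star\check f$ is a positive combination of functions $f(t_j^{-1}\cdot)$
with at least two distinct points $t_1,t_2$. Suppose $F(z)=0$. The Hessian of
$f$ at $z'=t_1^{-1}z$ has kernel $T_{z'}S_{z'}$. By admissibility, the Hessian
of $f(t_2^{-1}t_1\,\cdot)$ at $z'$ is positive definite on this kernel. So $z$
is a nondegenerate zero of $F$. Lemma~\ref{lem:nondeg} therefore applies whether
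or not $F(z)=0$.

\smallskip
\emph{Case $v=0$.} Let $(X_i)$ be an orthonormal basis of $\fg$ and
$\ell_i(t)=\langle X_i,t\rangle$. These are local coordinates vanishing at $e$.
Since $(z\sigma_0)(t)=2\|e\|^2-2\langle z,t\rangle$ and $e$ is critical for
$\mu_n\star\sigma_0$, we have $\mu_n(\ell_i)=0$. Hence, for $\varphi\in W$,
$$\mu_n(\varphi)=\varphi(e)+\mu_n(\varphi^\flat),\qquad
\varphi^\flat:=\varphi-\varphi(e)-\sum_i d\varphi_e(X_i)\,\ell_i\in W\cap\fm^2.$$
For large $n$, the inequalities $\mu_n(\sigma_0\pm\psi_i)\ge0$ give
$|\mu_n(\psi_i)|\le v_n$. If $v_n=0$ infinitely often, then $F_n=f$ infinitely
often, and $f$ has a certificate at $z$. Otherwise the restrictions $\nu_n$ of
$\mu_n/v_n$ to $W\cap\fm^2$ converge, along a subsequence, to a functional $\nu$
that is nonnegative on $\cN$ and has $\nu(\sigma_0)=1$. We have
$$F_n=f+v_nh_n,\qquad h_n(x)=\nu_n\big((x\check f)^\flat\big)\ \longrightarrow\
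h(x)=\nu\big((x\check f)^\flat\big).$$

Consider the functionals on $W\cap\fm^2$ given by
$$\varphi\mapsto\frac{\varphi(t)}{\sigma_0(t)}\quad(t\ne e),\qquad
\varphi\mapsto\frac12\frac{d^2}{ds^2}\varphi(\exp sX)\Big|_{s=0}\quad
(\|X\|=1).$$
They form a compact set, they take the value $1$ at $\sigma_0$, and $\cN$ is the
set on which all of them are positive. By separation, $\nu$ is a finite convex
combination of them. So by \eqref{eq:kernel}, $h$ is a nonempty positive
combination of the functions in Definition~\ref{def:adm}, plus a linear
combination of $f$ and the $D_{X_i}f$. If $f(z)=0$, the latter terms vanish to
third order on $S_z$. Then $h$ grows along $S_z$ at $z$, and
Lemma~\ref{lem:perturb} applies. If $f(z)>0$, use Lemma~\ref{lem:nondeg}(1).

\smallskip
Now keep $\Sigma$ fixed. For $\sigma\in\Sigma$ and $\mu\in\cM$, the function
$\mu\star\sigma$ is a convex combination of functions
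$x\mapsto\sigma(x^{-1}t)$, so all its zeros are nondegenerate. The same argument
by sequences, using Lemma~\ref{lem:nondeg} alone, gives the conclusion for
$\mu\star\sigma$ after $\eta$ is decreased and $n$ is increased.
\end{proof}

Let $W_1=\{\varphi\in W:\int\varphi=1\}$, where the integral is for the Haar
probability measure. We regard $W_1$ as a representation of $\Gamma$ whose
origin is the constant function $1$. The polar of a set $A\subseteq W_1$ is then
identified with $\{\mu\in W^*:\mu(1)=1,\ \mu\ge0\text{ on }A\}$. We scale $f$
and the elements of $\Sigma$ to lie in $W_1$.

\begin{theorem}\label{thm:body}
Let $f$ be admissible. There is an invariant convex body $\cB\subset W_1$ of
strictly positive functions, bounded by a nonsingular real algebraic
hypersurface, such that the $\Gamma$-invariant convex body
$$C=\conv\Big(\cB\ \cup\ \Gamma\check f\ \cup
\bigcup_{\sigma\in\Sigma}\Gamma\sigma\Big)$$
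has a psd lift.
\end{theorem}

\begin{proof}
The nonnegative functions in $W_1$ form a convex body $\mathcal P$ with polar
$\cM$. Let $M>1$ be an upper bound for all these functions. For $0<\beta<1$ and
$j$ a power of two, $j\geq2$, put
$$\cB=\Big\{\varphi\in W_1:\int(M-\varphi)^j\le(M-\beta)^j\Big\}.$$
This set is compact, convex and invariant. It contains
$\beta+(1-\beta)\mathcal P$, so for small $\beta$ its polar lies within distance
$\eta$ of $\cM$. As $j$ grows, these sets decrease to a subset of
$\{\varphi\ge\beta\}$. So for large $j$ all functions in $\cB$ are positive. The
boundary of $\cB$ is a level set of a convex polynomial above its minimum, hence
nonsingular. By Carath\'eodory's theorem, the integral agrees on $\cR_{dj}$ with
a finite convex combination of point evaluations. Repeated squaring then gives a
psd lift of $\cB$, and so $\cB^\circ$ has one too. Now
$$C^\circ=\big\{\mu\in\cB^\circ:\ \mu\star\varphi\ge0\text{ for all }
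\varphi\in\Sigma\cup\{\check f\}\big\}.$$
By Proposition~\ref{prop:uniform}, this set does not change if we ask instead
that each $\mu\star\varphi$ lie in the cone of Lemma~\ref{lem:cone}. Hence
$C^\circ$ has a psd lift, and so does $C$.
\end{proof}

\section{An admissible function that is not a sum of squares}
\label{sec:function}

\subsection{A curve with an isolated point}

Let $T$ be the four-dimensional compact torus with angles
$(\theta,u_1,u_2,u_3)$, inside its complexification $T_\CC=(\CC^*)^4$. We
identify all tangent spaces of $T$ with $\RR^4$. Put $x_j=\tan(u_j/2)$, so that
$\exp(iu_j)=(1+ix_j)/(1-ix_j)$. Given $0<\delta<1/2$ and $K>4$, let
$$\zeta=\exp(is),\qquad m=1+\delta\cos2s,$$
and define a closed curve $Z\subset T$ by
\begin{equation}\label{eq:curve}
(x_1,x_2,x_3)=m\,(\cos s,\ \sin s,\ 1),\qquad
\exp(i\theta)=\frac{1+Km^2\zeta}{1+Km^2\zeta^{-1}}.
\end{equation}
The coordinates $\exp(i\theta)$ and $\exp(iu_j)$ are rational functions of
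$\zeta$. Let $Y$ be the set of points of the Riemann sphere where all four are
finite and nonzero, and let $\gamma:Y\to T_\CC$ be the resulting map. Thus $Z$
is the image of the unit circle. We write $\dot\gamma(s)\in\RR^4$ for its
velocity.

The function $m$ has four simple zeros in $\CC^*$, none on the unit circle, and
$\gamma$ maps each of them to $e$. We call the four germs of $\gamma$ at these
zeros the \emph{branches at $e$}.

\begin{lemma}\label{lem:curve}
If $\delta$ is small enough and then $K$ is large enough, the following hold.
\begin{enumerate}
\item The Zariski closure of $Z$ in $T_\CC$ is $\gamma(Y)$. It is nonsingular
along $Z$ and meets $T$ in the disjoint union $Z\cup\{e\}$.
\item The $\theta$-component of $\dot\gamma(s)$ is positive, and
$s\mapsto\RR\dot\gamma(s)$ is an injective immersion of the circle into
projective space.
\item The map $\pi_1(Y)\to\pi_1(T_\CC)=\ZZ^4$ induced by $\gamma$ is surjective.
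\end{enumerate}
\end{lemma}

\begin{proof}
(1) The map $\gamma$ is finite, so its image is a closed irreducible curve.
Since $\exp(i\theta)\sim\zeta^2$ at $0$ and at $\infty$, we have
$Y\subset\CC^*$. If $\gamma(\zeta)\in T$, then $x_1,x_2,x_3$ are real. So either
$m=0$ and $\gamma(\zeta)=e$, or $\cos s$ and $\sin s$ are real and
$\gamma(\zeta)\in Z$. On $Z$ we have $x_3\neq 0$, and $\zeta=(x_1+ix_2)/x_3$ is
a regular inverse of $\gamma$ there.

(2) As $\delta\to0$ and $K\to\infty$, the velocity converges in the $C^1$ norm
to
$$2\,\big(1,\ -\chi(\sin s),\ \chi(\cos s),\ 0\big),\qquad
\chi(y)=\frac{y}{2-y^2}.$$
Since $\chi'>0$ on $[-1,1]$, this limit has the stated properties, and they
persist under small $C^1$ perturbations.

(3) It suffices to find, for each of the four coordinates, a simple zero at
which the other three are finite and nonzero. When $\delta=0$, the equation
$x_1=i$ has a simple solution with $x_2^2=2$ and $x_3=1$. For small $\delta$ it
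therefore has a simple solution with $x_2,x_3\neq\pm i$ and $m\ne0$. The same
holds with $x_1$ and $x_2$ exchanged. At a solution of $x_3=i$ the number
$\cos2s$ is not real. So the solution is simple, and $x_1^2=-\cos^2s$ and
$x_2^2=-\sin^2s$ differ from $-1$. At these three points $m\ne0$, so
$\exp(i\theta)$ is finite and nonzero there for large $K$. Finally, for large
$K$ the equation $m^2\zeta=-1/K$ has simple solutions close to the zeros of $m$.
There the $x_j$ are small, and the denominator in \eqref{eq:curve} equals
$1-\zeta^{-2}\ne0$.
\end{proof}

Fix such $\delta$ and $K$. By \eqref{eq:curve}, the rational functions
\begin{align*}
p&=\operatorname{Im}\big(\exp(-i\theta)\,(1+Kx_3(x_1+ix_2))^2\big),\\
q&=(\tfrac12+\delta)x_1^2+(\tfrac12-\delta)x_2^2+\tfrac12x_3^2-x_3^3,\\
r&=x_1^2+x_2^2-x_3^2
\end{align*}
vanish on $Z$. We multiply them by a power of $\prod_j(1+\cos u_j)/2$ to make
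them trigonometric polynomials, and keep their names. Since $dp=-d\theta$ at
$e$, the equation $p=0$ defines near $e$ a three-dimensional analytic
submanifold $S\subset T$. It has $T_eS=\{d\theta=0\}$ and local coordinates
$x=(x_1,x_2,x_3)$. Let $q_0(x)$ and $r_0(x)$ be the quadratic parts of $q$ and
$r$ on $S$. They are linearly independent, and $q_0$ is positive definite.

\begin{lemma}\label{lem:acnode}
Let $f$ be real analytic near $e$ in $T$, with
$f|_S=q_0^2-\varepsilon r_0^2+O(|x|^5)$ for some $\varepsilon>0$. Then $f$ is
not a sum of squares of real analytic germs at $e$ whose holomorphic extensions
vanish on the four branches.
\end{lemma}

\begin{proof}
Suppose $f=\sum F_j^2$ is such a sum. Then $F_j|_S=g_j+O(|x|^3)$ for real
quadratic forms $g_j$ with $\sum g_j^2=q_0^2-\varepsilon r_0^2$. The branches
lie in the complexification of $S$, since $p$ vanishes on $\gamma(Y)$. By
\eqref{eq:curve}, their tangent directions are
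$$(\pm\cos s_0,\ \pm\sin s_0,\ 1),\qquad\text{where }\cos2s_0=-1/\delta .$$
These are four points of the complex projective plane with no three on a line.
The quadratic forms vanishing at them form a two-dimensional space, which
contains $q_0$ and $r_0$. Thus $g_j=\alpha_jq_0+\beta_jr_0$ with real
coefficients. Since $q_0^2$, $q_0r_0$ and $r_0^2$ are linearly independent, we
get $\sum\beta_j^2=-\varepsilon$, a contradiction.
\end{proof}

\subsection{The function}

\begin{proposition}\label{prop:f}
Let $\Gamma$ be a compact Lie group containing $T$ as a closed subgroup. There
is an admissible $f\in\cR$ with zero set $Z\cup\{e\}$ such that
$f|_S=q_0^2-\varepsilon r_0^2+O(|x|^5)$ for some $\varepsilon>0$.
\end{proposition}

\begin{proof}
Restriction maps $\cR$ onto the trigonometric polynomials on $T$, and generators
of its kernel cut out $T$ cleanly. Extend $p,q,r$ to elements of $\cR$, and let
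$\rho$ be the vector consisting of $p$ and these generators. It vanishes on $Z$
and cuts out $S$ cleanly at $e$. Subtracting linear combinations of the entries
of $\rho$, we may assume $q,r\in\fm^2$. Adding a large multiple of $|\rho|^2$ to
$q$, we may assume that $q$ has a nondegenerate zero at $e$ on $\Gamma$. These
changes do not affect the values on $S$ or on $Z$. Let $g$ be a vector of
generators of the ideal of $Z$ in $\cR$. By Lemma~\ref{lem:curve}(1), its zero
set is $Z\cup\{e\}$, and it cuts out $Z$ cleanly at each point of $Z$.

Let $\mathcal K$ be the convex cone of quartic forms on $\fg$ generated by the
squares of positive definite quadratic forms. The identity
\begin{equation}\label{eq:polar}
(q+su)^2+(q-su)^2-2q^2=2s^2u^2\qquad(u\in\fm^2,\ s>0\text{ small})
\end{equation}
and polarization show that $\mathcal K$ spans all quartic forms. Averaging an
interior point of $\mathcal K$ over the orthogonal group of the leading form of
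$q$, we see that the leading form of $q^2$ is interior to $\mathcal K$. Choose
$\varepsilon>0$ so small that the leading form of $q^2-\varepsilon r^2$ is
interior too. Then $q^2-\varepsilon r^2>0$ on $O\setminus\{e\}$, for some open
neighborhood $O$ of $e$. Choose $M$ with $M\sigma_0^2>\varepsilon$ outside $O$,
where $\sigma_0(t)=\|t-e\|^2$, and set
$$f=|\rho|^2+q^2-\varepsilon r^2+M\sigma_0^2\,(r^2+|g|^2).$$
The last term lies in $\fm^6$, so $f|_S$ has the required expansion.

\smallskip
\emph{The zeros are standard.} The function $f$ is positive on
$O\setminus\{e\}$. Outside $O$, all coefficients in
\begin{equation}\label{eq:onZ}
f=|\rho|^2+q^2+(M\sigma_0^2-\varepsilon)r^2+M\sigma_0^2|g|^2
\end{equation}
are positive. So $f$ is nonnegative with zero set $Z\cup\{e\}$, and each point
of $Z$ is a standard zero with spine $Z$.

By \eqref{eq:polar} and polarization, the ideal $\fm^4$ is generated by finitely
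many squares $w_i^2$ of functions with a nondegenerate zero at $e$. The function
$f-|\rho|^2$ lies in $\fm^4$, and its leading form is interior to $\mathcal K$.
After enlarging the list $(w_i)$, we can therefore find strictly positive
constants $c_i^0$ with $f-|\rho|^2-\sum c_i^0w_i^2\in\fm^5=\fm\cdot\fm^4$. This
gives
\begin{equation}\label{eq:ate}
f=|\rho|^2+\sum_ic_iw_i^2,\qquad c_i\in\cR,\quad c_i(e)=c_i^0>0 .
\end{equation}
So $e$ is a standard zero with spine $S$.

\smallskip
\emph{The translates grow.} Let $z$ be a zero of $f$ and $t\ne e$. We may assume
that $z'=t^{-1}z$ is also a zero. Then $t\in T$ and $z'\neq z$. By
Lemma~\ref{lem:curve}(2), the tangent spaces of the spines at two distinct zeros
intersect trivially in $\RR^4$. Hence the Hessian of $f(t^{-1}\cdot)$ at $z$ is
positive definite on the tangent space of the spine at $z$.

\smallskip
\emph{The second derivatives grow.} Let $0\ne X\in\fg$. By \eqref{eq:onZ}, the
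value of $D_X^2f$ at the point of $Z$ with parameter $s$ is a positive
semidefinite quadratic form in $X$ with kernel $\RR\dot\gamma(s)$. By
compactness it is at least a constant times $\dist(X,\RR\dot\gamma(s))^2$. Near
any $s_1$ this is at least a constant times $(s-s_1)^2$, because
$s\mapsto\RR\dot\gamma(s)$ is an immersion. At $e$, formula \eqref{eq:ate} gives
$$D_X^2f=2|D_X\rho|^2+2\sum_ic_i\big((D_Xw_i)^2+w_iD_X^2w_i\big)+O(|x|^3)
\qquad\text{on }S.$$
Each $w_i$ has a nondegenerate zero at $e$, so $D_X^2w_i(e)>0$, and $D_X^2f$
grows along $S$.
\end{proof}

\section{Applications}\label{sec:applications}

\subsection{Symmetric lifts}

A lift that is symmetric for one circle is polynomial along that circle, but may
involve arbitrary algebraic functions in the other directions. We first show
that these functions cannot separate the curve $Z$ from its branches at $e$.

\begin{lemma}\label{lem:pi1}
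Let $\Delta\subset T_\CC$ be an algebraic hypersurface, and let
$$\mathcal O=\{(\zeta,t)\in Y\times T_\CC:\ \gamma(\zeta)t\notin\Delta,\
t\notin\Delta\}.$$
The map $\mathcal O\to(T_\CC\setminus\Delta)^2$ sending $(\zeta,t)$ to
$(\gamma(\zeta)t,t)$ is surjective on fundamental groups.
\end{lemma}

\begin{proof}
We use a standard fact. The inclusion of the complement of a hypersurface into a
connected smooth complex variety is surjective on $\pi_1$, and its kernel is
normally generated by one small loop around each irreducible component. Let
$\Pi=\pi_1(T_\CC\setminus\Delta)$, let $\Pi_0$ be the kernel of $\Pi\to\ZZ^4$,
and let $\mathcal G\subseteq\Pi\times\Pi$ be the image of $\pi_1(\mathcal O)$.
Since $\pi_1(\mathcal O)$ maps onto $\pi_1(Y\times T_\CC)$,
Lemma~\ref{lem:curve}(3) shows that $\mathcal G$ maps onto $\ZZ^4\times\ZZ^4$.
It remains to prove that $\mathcal G\supseteq\Pi_0\times\Pi_0$.

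There is $\zeta\in Y$ for which $\Delta$ and $\gamma(\zeta)^{-1}\Delta$ have no
common component. Otherwise two components would satisfy
$\gamma(\zeta)\Delta_1=\Delta_2$ for infinitely many $\zeta$, hence for all.
Then $\gamma(Y)$ would lie in a coset of the stabilizer of $\Delta_1$, which is
a proper algebraic subgroup. A nontrivial character would be constant on
$\gamma(Y)$, contrary to Lemma~\ref{lem:curve}(3).

The fiber of $\mathcal O$ over this $\zeta$ is
$T_\CC\setminus(\Delta\cup\gamma(\zeta)^{-1}\Delta)$. Its fundamental group maps
onto each factor $\Pi$, so $\{\lambda:(1,\lambda)\in\mathcal G\}$ is normal in
$\Pi$. A small loop in the fiber around a general point of a component of
$\Delta$ maps to $(1,\lambda)$, where $\lambda$ is a small loop around that
component. Hence $\mathcal G\supseteq1\times\Pi_0$. The components of
$\gamma(\zeta)^{-1}\Delta$ give $\mathcal G\supseteq\Pi_0\times1$ in the same
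way.
\end{proof}

A function on an open subset of $T$ is \emph{Nash} if it is real analytic and
algebraic over the field of rational functions. Let $z_1=\gamma(1)$ be the point
of $Z$ with $s=0$.

\begin{proposition}\label{prop:rigid}
Let $f$ be as in Proposition~\ref{prop:f}. Let $\Omega'\subseteq\Omega$ be
nonempty connected open subsets of $T$ with $z_1\Omega'\subseteq\Omega$. There
are no Nash maps $a:\Omega\to\RR^{k\times k}$ and $b:\Omega'\to\RR^{k\times k}$
such that
$$f(t^{-1}z)=\|b(t)^Ta(z)\|^2\qquad\text{for all }z\in\Omega,\ t\in\Omega'.$$
\end{proposition}

\begin{proof}
Suppose $a$ and $b$ exist. Since $\Omega$ and $\Omega'$ are connected, the
complex Zariski closures of their graphs are irreducible, and they are
generically finite over $T_\CC$. Over the complement of a suitable hypersurface
$\Delta$, they are connected finite coverings $\mathcal A_1$ and $\mathcal A_2$,
on which $a$ and $b$ are holomorphic. Let $\mathcal W\to\mathcal O$ be the
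pullback of $\mathcal A_1\times\mathcal A_2$ under the map of
Lemma~\ref{lem:pi1}. By that lemma, $\mathcal W$ is a connected complex
manifold. The matrix $b^Ta$ is a holomorphic function on it.

Pick $t_0\in\Omega'$ with $t_0,z_1t_0\notin\Delta$. The values $a(z_1t_0)$ and
$b(t_0)$ single out a local sheet of $\mathcal W$ over $(1,t_0)$. On this sheet,
for $|\zeta|=1$ and $t\in T$, the matrix $b^Ta$ is real and has squared norm
$f(\gamma(\zeta))=0$. By the identity theorem, $b^Ta$ vanishes on all of
$\mathcal W$.

Let $\zeta_0$ be a zero of $m$. Since $\gamma(\zeta_0)=e$, the values $a(t_0)$
and $b(t_0)$ single out a local sheet over $(\zeta_0,t_0)$. The vanishing of
$b^Ta$ on this sheet shows that the holomorphic extension of the germ
$z\mapsto b(t_0)^Ta(zt_0)$ at $e$ vanishes on the branch at $\zeta_0$. This holds
for all four branches. The squares of the entries of this germ sum to $f$, which
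contradicts Lemma~\ref{lem:acnode}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Identify $H$ with the circle of points $h(\tau)=(0,\tau,0,\tau)$ in $T$. Then
$T=H\times T'$, where $T'=\{u_1=0\}$. By \eqref{eq:curve},
$$z_1=h(\tau_1),\qquad\tau_1=2\arctan(1+\delta)\in(0,\pi).$$
The group $\Gamma=G\times T'$ contains $T$. Take $f$ from
Proposition~\ref{prop:f} and scale it to have integral one, which does not
affect Proposition~\ref{prop:rigid}. Let $C$ be the body of
Theorem~\ref{thm:body}. It is $G$-invariant, consists of nonnegative functions,
contains the orbit of $\check f$, and has a psd lift. This proves (1).

Take $\kappa$ from Lemma~\ref{lem:rect}. If (2) fails, that lemma provides $L'$,
$l$ and $U$. For each $v\in T'$ there is a $k\times k$ matrix $a_0(v)$ with
$$a_0(v)a_0(v)^T\in L',\qquad\pi\big(a_0(v)a_0(v)^T\big)=v\check f.$$
For each $t\in T$, evaluation at $t$ is nonnegative on $C$. So by
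Lemma~\ref{lem:fact} there is a $k\times k$ matrix $b(t)$ with
$$(\pi X)(t)=\langle X,b(t)b(t)^T\rangle\qquad\text{for all }X\in\PSD^k\cap L'.$$
These conditions are semialgebraic. We may therefore choose $a_0$ and $b$ to be
semialgebraic maps, and such maps are Nash on dense open sets \cite{BCR}. Let
$a_0$ be Nash on a nonempty connected open set $O\subseteq T'$, and put
$$\Omega=\{h(\tau)v:\ -1<\tau<\pi+1,\ v\in O\},\qquad
a(h(\tau)v)=U(\tau/l)\,a_0(v).$$
The entries of $U(\tau/l)$ are trigonometric polynomials in $\tau/l$, so $a$ is
Nash on $\Omega$. By Lemma~\ref{lem:rect}, the matrix $a(z)a(z)^T$ lies in $L'$
and projects to $z\check f$. Hence, by \eqref{eq:kernel},
$$\|b(t)^Ta(z)\|^2=(z\check f)(t)=f(t^{-1}z).$$
Choose a nonempty connected open set $\Omega'$ in the part of $\Omega$ with
$|\tau|<1$, on which $b$ is Nash. Then $z_1\Omega'\subseteq\Omega$, which
contradicts Proposition~\ref{prop:rigid}.
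\end{proof}

\subsection{Rational lifts}

Let $V$ be a compact real algebraic set, $C=\conv(V)$, and $I$ the ideal of
polynomials vanishing on $\ext(C)$. In \cite[Section~5.2]{GPT}, a factorization
of the slack operator of $C$ is called \emph{rational} if its factor on
$\ext(C)$ has the form $ww^T/P^2$, for a polynomial $P$ and a vector $w$ of
polynomials. For this to make sense, $P$ must not vanish identically on an
irreducible component of the zero set of $I$. By \cite[Theorem~5.6]{GPT}, such a
factorization makes $P^2\ell$ a sum of squares modulo $I$ for every affine
function $\ell$ that is nonnegative on $V$. By the same theorem, there is one
with $P=1$ exactly when some theta body of $I$ equals $C$.

\begin{theorem}\label{thm:rational}
There is a compact nonsingular real algebraic set $V$, a disjoint union of a
convex hypersurface and finitely many four-dimensional tori, such that
$\conv(V)$ has a psd lift but no rational lift. In particular, none of its theta
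bodies equals $\conv(V)$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:f} and Theorem~\ref{thm:body} with $\Gamma=T$, and
let
$$V=\partial\cB\ \cup\ T\check f\ \cup\bigcup_{\sigma\in\Sigma}T\sigma .$$
Orbits of compact linear groups are nonsingular real algebraic sets. Here they
are copies of $T$, since $\check f$ and each $\sigma$ have exactly one isolated
zero. They are disjoint from $\partial\cB$, whose points are positive functions.
So $V$ has the stated form, and $C=\conv(V)$ has a psd lift.

A function in $T\check f$ has infinitely many zeros, while all other points of
$V$ are nonnegative functions with at most one. So a convex combination of
points of $V$ that lies in $T\check f$ uses only points of $T\check f$. This
orbit lies on a sphere, hence consists of extreme points of $C$. It is therefore
an irreducible component of the zero set of $I$.

Suppose there is a rational lift with denominator $P$. Then
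$\tilde P(z)=P(z\check f)$ is a nonzero trigonometric polynomial. Choose $t$
with $\tilde P(t)\ne0$, and let $\ell$ be evaluation at $t$. Restricting the sum
of squares for $P^2\ell$ to the orbit and using \eqref{eq:kernel}, we get
$$\tilde P(tz)^2f(z)=\sum_jF_j(z)^2$$
with trigonometric polynomials $F_j$. These vanish on $Z$, hence on its Zariski
closure $\gamma(Y)$. The germs $F_j(z)/\tilde P(tz)$ are analytic at $e$ and
vanish on the four branches, which contradicts Lemma~\ref{lem:acnode}.
\end{proof}

\begin{remark}
\begin{enumerate}
\item On $T$, the function $f$ is not a sum of squares of trigonometric
polynomials, yet by Lemma~\ref{lem:fact} the kernel $f(t^{-1}z)$ has a psd
factorization of finite size. All matrices $(f(t_i^{-1}z_j))$ thus have
uniformly bounded psd rank.
\item The set $\Sigma$ and the size of the lift come from a compactness
argument, and we have not estimated them. For the rotation of prime order $N$,
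the least size of a symmetric lift of our body lies between $\kappa\log N$ and
$O(N)$. We do not know its true order of growth.
\item Our bodies are generated by more than one orbit, and $V$ is reducible. We
leave open Question (1) for the convex hull of a single orbit, and Question (2)
for irreducible algebraic sets.
\end{enumerate}
\end{remark}

\end{document}
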